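# A Sharp Boundary for Universality in Unitary Ensembles with a Prescribed Submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which level correlations of a unitarily invariant ensemble of $N\times N$ Hermitian matrices are fixed by the distribution of a $k\times k$ principal submatrix. The submatrix is assumed to be distributed exactly as in the ensemble $P(H)\propto\exp(-N\,{\rm tr}\,V(H))$, where $V$ is real analytic, independent of $N$, and grows at least linearly. For $k=N-\lfloor tN\rfloor$, $0<t<1$, the answer changes at the boundary of the region which $tN$ levels would fill in the same potential. Away from that region, and from at most finitely many further energies, correlation functions of every fixed order agree with those of $P$ up to an exponentially small error when integrated against Lipschitz functions. For every interval inside the region, we construct an invariant ensemble with the same submatrix distribution whose energy-averaged two-point function violates the Wigner–Dyson law. In particular, invariance together with $\theta N$ independent centered Gaussian diagonal elements of variance $1/N$ enforces GUE correlations for $|E|>2\sqrt{1-\theta}$, and does not enforce them for $|E|<2\sqrt{1-\theta}$.

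---

On the scale of the mean level spacing, the spectra of complex quantum systems obey laws which depend on little more than symmetry. Random-matrix theory derives these laws from two postulates: the distribution of the Hamiltonian $H$ is the same in every basis, and the matrix elements are independent. Together the postulates single out the Gaussian ensembles [1]. Only the first has a physical justification, and one would like to know how much of the second is needed.

The usual course is to replace independence by a density of the form $\exp(-N\,{\rm tr}\,V(H))$. For such densities, Brézin and Zee [2] derived the universality of the unitary two-point function. Hackenbroich and Weidenmüller [3] extended it to arbitrary correlation functions and all three symmetry classes. Proofs for level correlations followed [4–7]. In ref. [3] the ensemble enters through a single average, the characteristic function $\Omega(K)=\langle\exp(i\,{\rm tr}\,KH)\rangle$, with $K$ built from a few vectors having commuting and anticommuting components. This point of view was developed by Guhr [8] and by Mandt and Zirnbauer [9]. Now, on ordinary matrices $K$ of rank at most $k$, the function $\Omega$ describes precisely the distribution of a $k\times k$ submatrix of $H$. How large a submatrix must one know in order to know the level correlations?

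We have not found this question in the literature. The proofs just cited use the density of the whole matrix. The recent characterization of the local laws in ref. [10] requires loop equations, and the comparison of matrices sharing a large submatrix in ref. [11] requires independent elements. Two other works are related in spirit. Lagarias and Rodgers [12] construct point processes which band-limited test functions cannot distinguish from the sine process. Kuijlaars [13] uses potential theory to decide which eigenvalues of a given matrix are found by a number of Lanczos steps proportional to its dimension.

Here we answer the question for the unitary class. The required size is proportional to $N$ and depends on the energy, and we determine it exactly. As the submatrix grows, universality spreads inward from the edges of the spectrum and reaches the absolute minima of $V$ last.

Let
$$P(H)=Z^{-1}\exp\{-N\,{\rm tr}\,V(H)\},\tag{1}$$
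with $V$ real analytic on the real axis and $V(x)\ge c|x|-C$. We call a probability distribution of Hermitian $N\times N$ matrices a *$k$-twin* of $P$ if it is unitarily invariant and its upper left $k\times k$ submatrix has the same distribution as under $P$. A twin need not have a density, and a $k$-twin is also a twin for every smaller $k$. Averages over $P$ and over a twin are written $\langle\cdots\rangle$ and $\langle\cdots\rangle'$, and the levels are $\lambda_1,\dots,\lambda_N$.

For $t>0$ let $\rho_t$ be the nonnegative density of total mass $t$ which minimizes $\int V\rho_t-\iint\ln|x-y|\,\rho_t(x)\rho_t(y)$. It describes $tN$ levels in the potential $NV$, and $\rho=\rho_1$ is the limiting level density of $P$. For a suitable constant $c_t$ the function
$$G_t(z)=\int\ln|z-y|\,\rho_t(y)\,dy+c_t\tag{2}$$
is at most $V/2$ on the real axis, with equality on the support of $\rho_t$ [14]. Let $S_t$ be the set of real points where equality holds. The density $\rho_t$ is Hölder continuous, has compact support, and is positive at all but finitely many points of $S_t$ [5,15]. For $V=x^2/2$ one has $S_t=[-2\sqrt t,2\sqrt t]$.

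Fix $0<t<1$ and put $k=N-\lfloor tN\rfloor$. We prove two statements.

**(A)** *Let $J$ be a compact set of real energies disjoint from $S_t$, and let $m\ge1$. There is $c>0$ such that for all large $N$, every $k$-twin, and every Lipschitz function $\Phi$ supported in $J^m$,*
$$\Big|\Big\langle\sum\Phi(\lambda_{j_1},\dots,\lambda_{j_m})\Big\rangle'-\Big\langle\sum\Phi(\lambda_{j_1},\dots,\lambda_{j_m})\Big\rangle\Big|\le e^{-cN}\,{\rm Lip}(\Phi).\tag{3}$$
*The sums run over distinct indices.*

**(B)** *Let $J$ be a compact interval with $\int_J\rho_t>0$, and let $X_s$ be the number of pairs of levels in $J$ at distance at most $s/N$. There is $c>0$ such that for all large $N$ there exist a $k$-twin, absolutely continuous with respect to $P$, and a number $s=s_N\le1$ with*
$$\langle X_s\rangle'\ge\langle X_s\rangle+cN.\tag{4}$$

Since $\Phi$ may vary on the scale $1/N$, statement (A) gives every twin the Wigner–Dyson correlations at all energies outside $S_t$ where $\rho>0$. In (B), $\langle X_s\rangle$ is itself of order $N$, so the violation survives the average over energy.

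We begin by collecting the known results that we use. Write $W=e^{-NV/2}$, $\chi(z)=\det(z-H)$, and $\Delta$ for the Vandermonde determinant. Positive constants $c,C$ may depend on $V,t,J,m$, but not on $N$.

By the Hölder continuity of $\rho_t$, the function $G_t$ is Lipschitz in the complex plane. By the maximum principle it majorizes every subharmonic function which is at most $V/2$ on the support of $\rho_t$ and at most $t\ln|z|+O(1)$ at infinity. Hence $G_t(z)$ is increasing and concave in $t$, and therefore continuous in $t$. Every polynomial $p$ of degree at most $tN$ obeys the Bernstein–Walsh inequality [14]
$$|p(z)|\le e^{NG_t(z)}\max_{{\rm supp}\,\rho_t}|p|W .\tag{5}$$
For $t<1$ we have $G_t<G_1$ at every real point outside $S_t$. On the support of $\rho$ this follows from the definition of $S_t$. Off that support, $G_1-G_t$ is superharmonic, nonnegative and unbounded on a connected open set, hence positive.

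The $m$-point correlation functions of $P$ are $R_m=\det[\mathcal P(x_a,x_b)]$, where $\mathcal P$ is the orthogonal projection in $L^2(\mathbb R)$ onto the functions $pW$ with $\deg p<N$. Uniformly for $E$ in compact subsets of $\{\rho>0\}$ and for bounded $u,v$, one has [5,6]
$$\frac1N\,\mathcal P\Big(E+\frac uN,E+\frac vN\Big)\longrightarrow\frac{\sin\pi\rho(E)(u-v)}{\pi(u-v)}.\tag{6}$$
The probability that the empirical level distribution leaves a fixed weak neighborhood of $\rho$ is at most $e^{-cN^2}$ [16]. Thus, for every continuous $f$ which is bounded above,
$$\langle e^{{\rm tr}f(H)}\rangle\le\exp\Big\{N\!\int\! f\rho+o(N)\Big\}.\tag{7}$$

We also need some uniform bounds. For $\deg p\le N$, Eq. (5) and Cauchy's estimate give $|p(y)-p(x)|W(x)\le CN|x-y|\,\|pW\|_\infty$ when $|x-y|\le1/N$. The maximum of $|p|W$ is attained on the support of $\rho$, near which $V$ is Lipschitz. Therefore
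$$\|pW\|_\infty^2\le CN\|pW\|_2^2.\tag{8}$$
Now $R_1(x)$ is the maximum of $|p(x)W(x)|^2$ over $\deg p<N$ and $\|pW\|_2=1$. The ratio $R_2(x,y)/R_1(y)$ is the same maximum under the constraint $p(y)=0$. Together with Hadamard's inequality this yields
$$R_1(x)\le CNe^{N(2G_1(x)-V(x))},\qquad R_m\le(CN)^m,\qquad R_2(x,y)\le CN^4(x-y)^2.\tag{9}$$

Next we identify the averages which twins have in common. Let $s_\kappa(H)$ be the Schur polynomial in the levels associated with a partition $\kappa$ having $r$ rows. For nonreal $z$ one has the classical formulas [17]
$$\frac1{\chi(z)}=\int\frac{dv}{(z-v^\dagger Hv)^N},\qquad s_\kappa(H)=s_\kappa({\bf 1})\int dU\prod_{j=1}^r\big[\det(U^\dagger HU)_{j\times j}\big]^{\kappa_j-\kappa_{j+1}}.\tag{10}$$
Here $v$ is a uniformly distributed complex unit vector, $U$ is Haar distributed, and the subscript denotes the upper left submatrix. Multiply the second integrand by $l$ independent copies of the first. The product depends only on the compression of $H$ to a subspace of dimension at most $r+l$. For every $k$-twin, therefore,
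$$\Big\langle s_\kappa(H)\prod_{b=1}^l\chi(z_b)^{-1}\Big\rangle'=\Big\langle s_\kappa(H)\prod_{b=1}^l\chi(z_b)^{-1}\Big\rangle\qquad\text{if } r+l\le k.\tag{11}$$
These averages exist, because all moments of $v^\dagger Hv$ are finite by Eq. (9). The case $l=0$ shows that the first $k$ moments of the mean level density agree. All our twins thus have the limiting density $\rho$.

Conversely, consider an invariant ensemble with finite moments in which $1/\det Q(H)$ has the same average as under $P$, for every polynomial $Q$ of degree at most $k$ without real zeros. Such an ensemble is a $k$-twin. To see this, take $Q(x)=\prod_{b=1}^k(1-i\tau_bx)$ and compare Taylor coefficients at $\tau=0$. Cauchy's identity shows that the averages of $s_\kappa(H)$ agree whenever $\kappa$ has at most $k$ rows. The Haar average of a power of ${\rm tr}\,KU^\dagger HU$ is a linear combination of products $s_\kappa(K)s_\kappa(H)$, and $s_\kappa(K)$ vanishes if $\kappa$ has more rows than the rank of $K$. Hence all moments of ${\rm tr}\,KH$ agree for Hermitian $K$ of rank at most $k$. They determine its distribution, which has exponential tails by Eq. (9). So $\Omega(K)$ agrees for all such $K$.

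We turn to the proof of (A). The central observation is that the twin and $P$ give the same leading coefficients for averaged ratios of characteristic polynomials. What remains has too low a degree to be appreciable outside $S_t$. To exploit this we need two crude bounds, uniform over all $k$-twins. With $G=G_1-c_1$ they read
$$\langle|\chi(w)|^{2m}\rangle'\le e^{2mNG(w)+o(N)},\tag{12}$$
$$\langle|\chi(z)|^{-2m}\rangle'\le\eta^{-C}e^{-2mNG(z)+o(N)}.\tag{13}$$
They hold uniformly for $w$ and $z$ in bounded sets and $0<\eta\le|{\rm Im}\,z|\le N^{-1/2}$.

To prove Eq. (12), note that a random unit vector $v$ has squared overlap at least $3/4$ with a given unit vector with probability $4^{1-N}$. Applying this to an eigenvector belonging to the level of largest modulus, we see that $|v^\dagger Hv|\ge\|H\|/2$ with at least that probability. For $l=(2m+1)N$, Eq. (9) then gives
$$\langle\|H\|^l\rangle'\le4^N2^l\langle|H_{11}|^l\rangle\le C^N.$$
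For $R\ge|w|$ the event $\|H\|>R$ thus contributes at most $(C/R)^N$ to Eq. (12). This is negligible if $R$ is a large constant, and we also let $[-R,R]$ contain the support of $\rho$.

Given $w_0$ and $\epsilon>0$, the Weierstrass theorem provides a polynomial $Q$ with
$$|x-w|\le|Q(x)|^{-1}\le|x-w_0|+\epsilon\qquad\text{for }-R\le x\le R,\ \ |w-w_0|\le\epsilon/4.$$
Choosing $Q$ as a real polynomial plus a small imaginary constant, we ensure that it has no real zeros. The event $\|H\|\le R$ contributes at most $\langle|\det Q(H)|^{-2m}\rangle'$. For large $N$, Eq. (11) allows us to drop the prime, and Eq. (7) applies. We cover the range of $w$ by finitely many such discs, and let $N\to\infty$ and then $\epsilon\to0$. This gives Eq. (12).

In Eq. (13) the prime may be dropped at once. Put $z'={\rm Re}\,z+i\epsilon$ and $F(y)=|y-z'|^{4m}/|y-z|^{4m}$, so that $1\le F\le\eta^{-4m}$ for fixed $\epsilon<1$ and large $N$. We have $\langle\det F(H)\rangle=\det A$ and $\langle\det F(H)^{-1}\rangle=\det B$, where $A$ and $B$ are the compressions of $F$ and $1/F$ to the range of $\mathcal P$. Block inversion gives
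$$A-B^{-1}=\mathcal PF\mathcal P^\perp(\mathcal P^\perp F\mathcal P^\perp)^{-1}\mathcal P^\perp F\mathcal P .$$
This positive operator has rank at most $4m$, since $\mathcal P^\perp F$ annihilates $pW$ whenever $\deg p<N$ and $p$ is divisible by the denominator of $F$. Both $A$ and $B^{-1}$ have their spectra in $[1,\eta^{-4m}]$, so interlacing gives $\det A\det B\le\eta^{-16m^2}$. By Jensen's inequality and Eq. (9),
$$\det B\ge\exp\Big\{-\!\int\! R_1\ln F\Big\}\ge e^{-CN\epsilon}.$$
Hence $\langle|\chi(z')/\chi(z)|^{4m}\rangle\le\eta^{-16m^2}e^{CN\epsilon}$. We apply the Schwarz inequality and bound $\langle|\chi(z')|^{-4m}\rangle$ by Eq. (7). That bound is uniform in ${\rm Re}\,z$, because $N^{-1}\ln|\chi(z')|$ has Lipschitz constant at most $1/\epsilon$. Letting $\epsilon\to0$ after $N\to\infty$ proves Eq. (13).

Now take $z_1,\dots,z_m$ with real parts in $J$ and $\eta\le|{\rm Im}\,z_a|\le N^{-1/2}$. Consider the polynomials in $w=(w_1,\dots,w_m)$
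$$D(w)=\Big\langle\prod_a\frac{\chi(w_a)}{\chi(z_a)}\Big\rangle'-\Big\langle\prod_a\frac{\chi(w_a)}{\chi(z_a)}\Big\rangle,\qquad f(w)=\Delta(w)D(w).$$
Hölder's inequality and Eqs. (12) and (13) give, for bounded $w$,
$$|f(w)|\le\eta^{-C}e^{o(N)}\prod_ae^{N(G_1(w_a)-G_1(z_a))}.\tag{14}$$
Up to a sign, $\Delta(w)\prod_a\chi(w_a)$ equals $\Delta(\lambda,w)/\Delta(\lambda)$. We expand the numerator along the rows belonging to $w$. The monomial $w_1^{\alpha_1}\cdots w_m^{\alpha_m}$ occurs only for distinct $\alpha_a$. Its coefficient is $\pm\det[\lambda_j^e]/\Delta(\lambda)$, where $e$ runs over $\{0,\dots,N+m-1\}$ with the $\alpha_a$ removed. This is a Schur polynomial with at most $N-\min_a\alpha_a$ rows. By Eq. (11), *every monomial of $f$ has at least one exponent smaller than $d=N-k+m$.*

Let $I_a$ denote Lagrange interpolation in the variable $w_a$ at any $d$ nodes. What we have just shown implies
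$$\prod_{a=1}^m(1-I_a)\,f=0.\tag{15}$$
By continuity in $t$ and compactness, there are $t'\in(t,1)$ and $\delta>0$ such that $G_{t'}\le G_1-3\delta$ on $J$. For large $N$ we have $d\le t'N$. As nodes we choose Fekete points, that is, points $y_1,\dots,y_d$ of the support of $\rho_{t'}$ which maximize $|\Delta(y)|\prod_jW(y_j)$. By maximality the fundamental Lagrange polynomials obey $|\ell_j|W\le W(y_j)$ on that support. Equation (5) and the inequality $G_1\le V/2$ give
$$|\ell_j(w)|\,e^{NG_1(y_j)}\le e^{NG_{t'}(w)}.$$
An application of $I_a$ therefore multiplies the bound (14) by at most $d\,e^{N(G_{t'}-G_1)(w_a)}$. Equation (15) expresses $f$ as a sum of $2^m-1$ terms, each containing at least one $I_a$. Hence $|f(w)|\le\eta^{-C}e^{-2\delta N}$ whenever all $|w_a-z_a|\le(m+1)/N$.

Division by $\Delta$ costs only a power of $N$. Indeed, on the line $w+\zeta(1,2,\dots,m)$ the function $\Delta$ is a polynomial in $\zeta$ of degree $\binom m2$, with leading coefficient at least one in modulus. The mean of $\ln|\Delta|$ over the circle $|\zeta|=1/N$ is thus at least $-\binom m2\ln N$, while $\ln|D|$ is subharmonic in $\zeta$. This bounds $D$ for $|w_a-z_a|\le1/N$. We differentiate once in each $w_a$ at $w=z$ and use Cauchy's estimate. The result is
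$$\Big|\Big\langle\prod_a{\rm tr}\,(z_a-H)^{-1}\Big\rangle'-\Big\langle\prod_a{\rm tr}\,(z_a-H)^{-1}\Big\rangle\Big|\le\eta^{-C}e^{-\delta N}.\tag{16}$$

Combining both signs of ${\rm Im}\,z_a=\pm\eta$, we obtain the same estimate for products of level densities smoothed by Lorentzians of width $\eta$. We integrate it against $\Phi$. The smoothing changes $\Phi$ uniformly by at most $C\sqrt\eta\,{\rm Lip}(\Phi)$. For unrestricted sums, the left-hand side of Eq. (3) is therefore at most
$$C\big(\eta^{-C}e^{-\delta N}+N^m\sqrt\eta\,\big)\,{\rm Lip}(\Phi).$$
We choose $\eta=e^{-\delta N/(2C)}$ and pass to distinct indices by inclusion and exclusion. This proves (A).

To prove (B) we add about $N/L$ auxiliary points to the spectrum, where $L\ge10$ is a constant to be chosen at the end. We then forget which points were added, and remove the same number of points by a biased rule. The bias will be invisible in the submatrix. From here on, constants are independent of $L$ and of the index $a$ labeling the auxiliary points.

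Since $S_t$ lies in the support of $\rho$, the interior of $J$ contains a compact interval $J_0$ on which both $\rho_t$ and $\rho$ are positive. For $j=1,\dots,N-k$ let $\xi_j$ be the smallest point with $N\int_{-\infty}^{\xi_j}\rho_t=j$, and put $\Pi(y)=\prod_j(y-\xi_j)$. Let $x_1<\dots<x_n$ be every $L$-th of the points $\xi_j$ in $J_0$. Then $n\ge cN/L$ and $|x_a-x_b|\ge cL|a-b|/N$. Let $T_a$ be obtained from $\Pi$ by deleting the nine zeros which follow $x_a$. These lie within $C/N$ of $x_a$. We define
$$\phi_a(y)=\frac{T_a(y)}{\prod_b(y-x_b)},\qquad d_a(y)=1+N|y-x_a|.$$
The polynomial $\phi_a$ has degree $N-k-n-9$, and all its zeros are real.

Draw the levels from $P$. Independently, draw independent points $h_1,\dots,h_n$ with densities $\frac32N\,d_a^{-4}$. The point $h_a$ has mean $x_a$ and variance $N^{-2}$. The brackets $\langle\cdots\rangle$ now include these variables. Let $Y$ be the unlabeled set of all $N+n$ points. For $y\in Y$ put
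$$Y'(y)=\prod_{y'\in Y\setminus\{y\}}(y-y'),\qquad\gamma_a(y)=\phi_a(y)Y'(y)W(y)^2d_a(y)^4,\qquad g_a(y)=\frac{\gamma_a(y)}{\max_Y|\gamma_a|}.$$
Let $\epsilon_a=\pm1$ be any measurable functions of $Y$. We multiply the joint distribution of levels and auxiliary points by the Riesz-type product
$$\prod_{a=1}^n\big[1+\epsilon_a\,g_a(h_a)\big],\tag{17}$$
which lies between $0$ and $2^n$. We then discard the $h_a$ and supply independent Haar-distributed eigenvectors.

We claim that the result is a $k$-twin. Counting factors gives $\Delta(\lambda)^2=\Delta(Y)^2\Delta(h)^2/\prod_aY'(h_a)^2$. Before the reweighting, the conditional distribution of $h\in Y^n$ given $Y$ is therefore proportional to
$$\Delta(h)^2\prod_a\frac1{Y'(h_a)^2\,W(h_a)^2\,d_a(h_a)^4}.$$
For a polynomial $Q$ of degree at most $k$ it follows that
$$\big\langle g_a(h_a)Q(h_a)\,\big|\,Y,(h_b)_{b\ne a}\big\rangle\ \propto\ \sum_{y\in Y}\frac{\phi_a(y)\,Q(y)\prod_{b\ne a}(y-h_b)^2}{Y'(y)}=0.\tag{18}$$
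The sum vanishes because it is a divided difference, on $N+n$ points, of a polynomial of degree less than $N+n-1$.

If $Q$ has no real zeros, we write $1/\det Q(H)=\prod_aQ(h_a)/\prod_{y\in Y}Q(y)$. We expand the product (17) and use Eq. (18). Only the term $1$ contributes to the average of $1/\det Q(H)$. The choice $Q=1$ shows that the new distribution is normalized and leaves the distribution of $Y$ unchanged. The criterion following Eq. (11) now proves the claim.

The effect on close pairs is computed in the same way. For $y\in Y\cap J$ let $\nu_s(y)$ be the number of other points of $Y\cap J$ within $s/N$ of $y$, and put $\nu_s(y)=0$ for $y\notin J$. Denoting by $X_s(Y)$ and $X_s(h)$ the pair counts of $Y$ and of the auxiliary points, we have
$$X_s=X_s(Y)-\sum_a\nu_s(h_a)+X_s(h).$$
By Eq. (18), only the $a$-th factor of (17) affects the average of $\nu_s(h_a)$. Define $\Sigma_a(s)=\langle g_a(h_a)\nu_s(h_a)\,|\,Y\rangle$ and choose $\epsilon_a$ opposite in sign to $\Sigma_a(s)$. The new average of $X_s(h)$ is nonnegative. For $s\le1$ the old one is at most $C\sum_{a<b}(L|a-b|)^{-3}$. Hence
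$$\langle X_s\rangle'-\langle X_s\rangle\ge\sum_a\langle|\Sigma_a(s)|\rangle-CnL^{-3}.\tag{19}$$

It remains to show that the sum on the right is of order $n$. All probabilities below refer to the distribution before reweighting. We call a quantity *bounded in probability* if, for each $\epsilon>0$, it obeys with probability at least $1-\epsilon$ a bound independent of $a$, $L$ and large $N$. We first show that $1/|g_a(h_a)|$ has this property.

Write $\hat y=y+i/N$. The starting point is the estimate
$$|\chi(\hat y)|\,e^{-NG_1(y)}\le M\,d_a(y)^2\,|\chi(\hat x_a)|\,e^{-NG_1(x_a)}\qquad\text{for all real }y,\tag{20}$$
where $M\ge1$ depends only on $a$ and the levels and is bounded in probability. To prove it, let $I$ be the interval of length $R/N$ centered at $x_a$. By Eq. (6) the mean number of levels in $I$ is at least $cR$. Its variance does not exceed its mean, because the process is determinantal. So $I$ contains at least two levels, except with probability $O(1/R)$.

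Put $\chi_{jl}(y)=\chi(y)/[(y-\lambda_j)(y-\lambda_l)]$. Given the other levels, $\lambda_j$ has a density proportional to $(y-\lambda_l)^2\chi_{jl}(y)^2W(y)^2$. We interchange $\lambda_j$ with the integration variable in the norm below, a device taken from Ameur [18]. With Eq. (9) this gives
$$\Big\langle\sum_{j\ne l:\ \lambda_j,\lambda_l\in I}\frac{\|\chi_{jl}W\|_2^2}{(\lambda_j-\lambda_l)^2\,\chi_{jl}(\lambda_j)^2\,W(\lambda_j)^2}\Big\rangle=|I|\int_Idy\int dx\,\frac{R_2(x,y)}{(x-y)^2}\le CR^2N .$$
By Eq. (8), the sum over these pairs of $\|\chi_{jl}W\|_\infty^2/|\chi_{jl}(\lambda_j)W(\lambda_j)|^2$ has mean at most $CR^4$.

Fix $R$ and choose one such pair. The function
$$\ln\|\chi_{jl}W\|_\infty+NG_1(z)-\ln|\chi_{jl}(z)|$$
is harmonic in the upper half-plane, and it is nonnegative by Eq. (5). Its value at $\hat\lambda_j$ is bounded in probability, since $|\chi_{jl}(\hat\lambda_j)|\ge|\chi_{jl}(\lambda_j)|$. By Harnack's inequality, so is its value at $\hat x_a$. The two factors removed from $\chi$ have a product of modulus at least $N^{-2}$ at $\hat x_a$, and at most $(1+R)^2N^{-2}d_a(y)^2$ at $\hat y$. This proves Eq. (20).

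The polynomial $\Pi$ obeys Eq. (20) as well, with $G_t$ in place of $G_1$ and a constant in place of $M$. Indeed, the difference between $N\int_{-\infty}^x\rho_t$ and the counting function of the $\xi_j$ stays in $[0,1]$. The function $x\mapsto\ln|\hat y-x|-\ln|\hat x_a-x|$ vanishes at infinity, has at most two extrema, and is bounded in modulus by $\ln d_a(y)$. Its total variation is thus at most $4\ln d_a(y)$. After integration by parts, its sum over the $\xi_j$ differs from its integral against $N\rho_t$ by at most $2\ln d_a(y)$, as required. The nine deleted zeros give a further factor $Cd_a(y)^{-9}$. Altogether,
$$\Xi(y)\equiv|\chi(\hat y)T_a(\hat y)|\,e^{-N(G_1+G_t)(y)}\le CM\,d_a(y)^{-5}\,\Xi(x_a).\tag{21}$$

Let $\langle\cdots\rangle_h$ denote the average over the auxiliary points alone. For real $y$ we have $\langle(y-h_b)^2\rangle_h=|\hat y-x_b|^2$ and $|\phi_a(y)|\le|\phi_a(\hat y)|$. Hence
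$$\Big\langle\phi_a(y)^2\prod_b(y-h_b)^2\Big\rangle_h\le|T_a(\hat y)|^2.\tag{22}$$
If one factor is omitted from the product, the bound holds with an extra factor $N^2$. At a level we use Eq. (22) and $|\chi'(\lambda_j)|\le N|\chi(\hat\lambda_j)|$. At an auxiliary point $h_b$ we condition on $h_b=y$, omit the $b$-th factor, and use $|\chi(y)|\le|\chi(\hat y)|$. Since $W^2\le e^{-N(G_1+G_t)}$, Eq. (21) yields
$$\Big\langle\sum_{y\in Y}\gamma_a(y)^2\Big\rangle_h\le CM^2N^2\,\Xi(x_a)^2\,\Big\langle\sum_{y\in Y}d_a(y)^{-2}\Big\rangle_h .$$
The mean density of $Y$ is at most $CN$, so the last factor has bounded mean. Thus $\max_Y|\gamma_a|/(N\Xi(x_a))$ is bounded in probability.

For the corresponding lower bound on $|\gamma_a(h_a)|$, consider
$$\Lambda(z)=\ln\Big|\chi(z)\phi_a(z)\prod_{b\ne a}(z-h_b)\Big|-N(G_1+G_t)(z)-\ln\big(N\Xi(x_a)\big).$$
This function does not involve $h_a$. It is the logarithmic potential of charges on the real axis, plus a constant, so $\Lambda(\hat x_a)$ is the Poisson integral of its boundary values. By Eqs. (21) and (22), its positive part obeys $\langle\Lambda_+(y)\rangle_h\le CM$ for real $y$. With $u_b=N(h_b-x_b)$ and $\zeta_b=N(\hat x_a-x_b)$ we have
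$$\Lambda(\hat x_a)=\sum_{b\ne a}\ln|1-u_b/\zeta_b|+O(1).$$
Each term differs from $-u_b\,{\rm Re}\,\zeta_b^{-1}$ by a quantity of mean modulus $O(|\zeta_b|^{-2})$. For $|u_b|\le|\zeta_b|/2$ this follows from Taylor's formula. For larger $|u_b|$ it follows from the tail of the density of $u_b$, since ${\rm Im}\,\zeta_b=1$ implies that the logarithm is at most $2|u_b|$ in modulus. The $u_b$ are independent, centered and of unit variance, and $\sum_b|\zeta_b|^{-2}\le C$. Hence $\langle|\Lambda(\hat x_a)|\rangle_h\le C$.

It follows that the Poisson integral of the negative part $\Lambda_-$ has $h$-average at most $CM$. The density of $h_a$ is bounded by a constant multiple of the Poisson kernel, so $\langle\Lambda_-(h_a)\rangle_h\le CM$. With probability tending to one, $h_a$ lies in $S_t$, where $G_t=G_1=V/2$. There $|\gamma_a(h_a)|\ge N\Xi(x_a)e^{\Lambda(h_a)}$. Together with the upper bound, this shows that $1/|g_a(h_a)|$ is bounded in probability.

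We must finally exclude cancellations in $\Sigma_a$. Let $\pi_a(y)$ be the conditional probability that $h_a=y$, given $Y$, and put $\sigma(y)=\pi_a(y)g_a(y)$. Then
$$\Sigma_a(s)=\sum_{\{y,y'\}\subset Y\cap J,\ \ 0<|y-y'|\le s/N}\big[\sigma(y)+\sigma(y')\big].\tag{23}$$
Let $I$ now be the interval of length $1/N$ centered at $x_a$. By Eq. (6) the mean number of pairs of levels in $I$ is bounded below, and by Eq. (9) its second moment is bounded above. So $I$ contains $h_a$ and two levels with probability at least $4p_0$, for some constant $p_0>0$. From this event we remove three exceptional events, each of probability at most $p_0$.

First, the probability that $h_a\in I$ and $\pi_a(h_a)<\epsilon$ is at most $\epsilon\,\langle\#(Y\cap I)\rangle\le C\epsilon$. In view of the bound on $1/|g_a(h_a)|$, we may therefore assume that $|\sigma(h_a)|\ge3\delta$, for some constant $\delta>0$.

Second, consider the pairs at distance at most $1/N$ which do not lie entirely within $R/N$ of $x_a$. Their contributions to Eq. (23) have total modulus at most $\sum\pi_a(y)\nu_1(y)$, the sum running over $|y-x_a|>(R-1)/N$. The mean of this sum is
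$$\big\langle\nu_1(h_a)\,{\bf 1}\{N|h_a-x_a|>R-1\}\big\rangle\le CR^{-3}.$$
For a large constant $R$ we may assume that the sum is at most $\delta$.

Third, the three- and four-point functions of $Y$ are bounded by $CN^3$ and $CN^4$. The probability that two different pairs within $R/N$ of $x_a$ have distances differing by at most $1/(lN)$ is therefore $O(R^3/l)$. For a large constant integer $l$ we may assume that this does not happen.

On the remaining event, of probability at least $p_0$, let $y,y'$ be two levels in $I$. The identity
$$2\sigma(h_a)=[\sigma(h_a)+\sigma(y)]+[\sigma(h_a)+\sigma(y')]-[\sigma(y)+\sigma(y')]$$
shows that one of these three pairs contributes at least $2\delta$ in modulus to Eq. (23). Its distance, in units of $1/N$, lies in a cell $((j-1)/l,j/l]$ with $1\le j\le l$. The other pairs with distances in that cell contribute at most $\delta$. Hence $|\Sigma_a(j/l)-\Sigma_a((j-1)/l)|\ge\delta$. Since $\Sigma_a(0)=0$, we conclude that
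$$\sum_{j=1}^l\langle|\Sigma_a(j/l)|\rangle\ge p_0\delta .$$
Summing over $a$, we find an $s\in\{1/l,\dots,1\}$ for which the sum in Eq. (19) is at least $np_0\delta/l$. The constants $p_0$, $\delta$ and $l$ do not depend on $L$. We fix $L$ so large that the last term in Eq. (19) is less than half of this amount. As $n\ge cN/L$, this proves (B).

We close with some consequences. For $V=x^2/2$, an invariant ensemble is a $k$-twin precisely if $H_{11},\dots,H_{kk}$ are independent centered Gaussians of variance $1/N$, because $K$ can be diagonalized in $\Omega(K)$. Let $k=\lceil\theta N\rceil$ with $0<\theta<1$. By (A), this much independence enforces the GUE correlations for $|E|>2\sqrt{1-\theta}$, up to and including the spectral edges. By (B), it enforces them in no interval within $|E|<2\sqrt{1-\theta}$. Even if every principal submatrix containing 99 percent of the rows is exactly Gaussian, the level statistics can be non-universal for $|E|<0.2$.

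For general $V$ the two extreme cases also follow. Since $\rho_t\to\rho$ weakly as $t\to1$, a submatrix of size $o(N)$ enforces universality in no interval of the bulk. On the other hand, let $I$ be a short interval around an absolute minimum of $V$. The maximum principle bounds $G_t$ by $\max_IV/2$ plus $t$ times the Green function of the complement of $I$. So $S_t$ shrinks to the set of absolute minima of $V$ as $t\to0$. A submatrix of size $N-o(N)$ therefore enforces the correlations of $P$ at every other energy.

Equation (16) also covers the resolvent elements from which scattering matrices are built. The Haar average of a product of $m$ matrix elements of the $(z_a-H)^{-1}$ is a linear combination, with bounded coefficients, of products of traces of products of these resolvents [19]. Up to a sign, each trace is a divided difference of ${\rm tr}\,(z-H)^{-1}$, which we write as a Cauchy integral around the $z_a$. We then apply Eq. (16) on a slightly larger set $J$. Under the assumptions of (A), all such moments agree to exponential accuracy when ${\rm Re}\,z_a\in J$ and $|{\rm Im}\,z_a|$ is of order $1/N$.

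To summarize, for unitarily invariant ensembles and analytic confining potentials, the distribution of a submatrix of size $(1-t)N$ fixes the local level correlations outside $S_t$ and fails to fix them in any interval inside $S_t$. Our proof of (A) uses exact equality of the submatrix distributions. We have not treated the orthogonal and symplectic classes or the crossover at the boundary of $S_t$, and we have not determined how large the deviation in (B) can be made.
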